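# Which Value Function Classes Make Reinforcement Learning Tractable? A Characterization with Resets and the Price of Online Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) when the state-action value function of every policy lies in a known class $\mathcal F$. For linear classes, polynomially many episodes are known to suffice, with or without a simulator. We treat arbitrary classes. First, with a simulator, $\mathcal F$ is polynomially learnable under inverse-polynomial misspecification if and only if its fat-shattering dimension and a scale-sensitive star number are polynomial. Whenever this holds, a near-optimal policy can be found in polynomial time using resets and a least-squares oracle. Second, the equivalence between online and simulator access fails beyond the linear case. We construct a class that is polynomially learnable with resets but needs $\exp(\Omega(\sqrt{H\log H}))$ online episodes at horizon $H$, with two actions and exact realizability. Third, this gap is the largest possible, up to the constant in the exponent.

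## 1 Introduction

In supervised learning, the VC and fat-shattering dimensions determine which function classes can be learned from few examples. The theory of RL with value function approximation consists mostly of sufficient conditions. These usually restrict the dynamics of the environment as well as the function class.

We consider $Q^\pi$-realizability, which asks only that the value function of every policy belong to a known class. For linear classes, polynomial sample complexity is achievable with a generative model (Lattimore et al., 2020), with resets to visited states (Yin et al., 2022), and online (Weisz et al., 2023). Mhammedi (2024) obtained an online guarantee with polynomially many calls to a cost-sensitive classification oracle. These results raise two questions. Which property of linear classes makes learning possible? And does $Q^\pi$-realizability always make simulators unnecessary?

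**Contributions.** We answer both questions, with no finiteness, convexity or closure assumption on the class.

1. *A characterization (Theorem 3.1).* With a simulator, polynomial learnability is equivalent to polynomial growth of two parameters. One is the fat-shattering dimension, and the other is a version of the star number from active learning. Every class that meets this condition is learned by one algorithm that uses only least-squares regression.
2. *A general online algorithm (Theorem 3.2).* Every such class can be learned online with $\mathrm{poly}(K)\exp(O(\sqrt{H\log A\log K}))$ episodes. Here $A$ is the number of actions and $K$ is polynomial in the problem parameters.
3. *A matching separation (Theorem 3.3).* Some such classes need this many online episodes, up to the constant in the exponent.

**Related works.** Sufficient conditions for general classes include low eluder dimension (Russo and Van Roy, 2013), Bellman rank (Jiang et al., 2017) and coverability (Xie et al., 2023). Mhammedi et al. (2024) use resets to learn under realizability alone, provided the MDP is coverable. We make no such assumption on the MDP. The decision-estimation coefficient (Foster et al., 2021b) characterizes sample complexity up to the cost of estimating a model, which realizability does not control. Ke et al. (2026) and Fan (2026) give recent efficient algorithms for linear settings.

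Online and simulator access have been separated for linear $Q^\star$ with a gap (Wang et al., 2021) and for agnostic policy learning (Jia et al., 2023; see also arXiv:2612.24588). Those lower bounds do not assume that every $Q^\pi$ is realizable.

We borrow several ideas:

- The star number is due to Hanneke and Yang (2015). Foster et al. (2021a) introduced scale-sensitive versions and related them to disagreement regions.
- The range of a state, and the perturbation of policies at high-range states, come from Weisz et al. (2023). Comparators that copy the learner on low-range states appear in Mhammedi (2024).
- Our outer loop uses Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). We measure uncertainty by regression with a fictitious example, as in Foster et al. (2018).
- Our lower bounds build on the hidden-leaf tree of Du et al. (2020) and the rare-survival mechanism of Wang et al. (2021).

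**Paper organization.** Section 2 gives the setup and three structural lemmas. Section 3 states the results, Section 4 presents the algorithms, and Section 5 derives the upper bounds from the guarantees of the subroutines. Section 6 discusses limitations. The remaining proofs are in the appendix.

## 2 Setup and Preliminaries

### 2.1 Reinforcement Learning in $Q^\pi$-Realizable MDPs

A Markov Decision Process (MDP) has a countable, layered state space $\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$, actions $[A]$ with $A\ge2$, and an initial law $\rho_{\rm init}$ on $\mathcal X_1$. Rewards are nonnegative and sum to at most $1$ along every trajectory. Policies are deterministic and Markov unless stated otherwise, although the learner may run and return arbitrary policies.

We write $Q^\pi$, $V^\pi$ and $J(\pi)$ for the value functions and expected return of $\pi$, with a star for their optimal versions. The law of the state at layer $h$ under $\pi$ is $d_h^\pi$. For a law $\nu$, the mean of $g$ is $\nu(g)$, and $\|g\|_\nu^2=\nu(g^2)$.

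Fix a set $\mathcal Z$ and a class $\mathcal F\subseteq[0,1]^{\mathcal Z}$. Each MDP comes with a known feature map $\phi:\mathcal X\times[A]\to\mathcal Z$, and we write $f(x,a)=f(\phi(x,a))$.

**Assumption 2.1 ($\zeta$-realizability).** For every policy $\pi$ and layer $h$, some $f\in\mathcal F$ satisfies $|Q^\pi-f|\le\zeta$ on $\mathcal X_h\times[A]$.

**Access models.** With *online* access, each episode starts from $\rho_{\rm init}$. With *resets*, an episode may also start from any state seen before. With a *generative model*, it may start from any state.

**Sample complexity.** Let $n_{\rm on}(\varepsilon,H,A)$ be the least $n\ge1$ for which some online algorithm has the following guarantee. In every $(1/n)$-realizable MDP, it uses at most $n$ episodes and returns an $\varepsilon$-optimal policy with probability at least $2/3$. Define $n_{\rm reset}$ and $n_{\rm gen}$ in the same way, so that $n_{\rm gen}\le n_{\rm reset}\le n_{\rm on}$. Repeating an algorithm and evaluating its outputs raises the confidence at logarithmic cost.

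**Computational oracle.** A least-squares oracle takes examples $(z_i,y_i)\in\mathcal Z\times[0,1]$ and returns a minimizer over $\mathcal F$ of $\sum_i(f(z_i)-y_i)^2$. We treat minima as attained. Sufficiently accurate approximate minimizers work equally well.

### 2.2 Stars and Tame Classes

The fat-shattering dimension $\mathrm{fat}(\gamma)$ is the largest $n$ for which there are points $z_1,\dots,z_n$ and levels $c_1,\dots,c_n$ with the following property. For each $S\subseteq[n]$, some $f\in\mathcal F$ has $f(z_i)\ge c_i+\gamma$ for $i\in S$ and $f(z_i)\le c_i-\gamma$ for $i\notin S$.

**Definition 2.2 (Star index).** A *$(\gamma,\eta)$-star of size $n$* consists of $n$ triples $(z_i,c_i,f_i)\in\mathcal Z\times\mathbb R\times\mathcal F$ with
$$f_i(z_i)\ge c_i+\gamma,\qquad |f_i(z_j)-c_j|\le\eta\quad\text{for all } j\ne i.$$
The *star index* $\mathfrak s(\gamma)$ is the least integer $s\ge8/\gamma$ such that there is no $(\gamma,1/s)$-star of size $s$. It is infinite if no such $s$ exists.

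**Definition 2.3 (Tame class).** For $D\ge2$ and $q\ge1$, the class is *$(D,q)$-tame* if $\max\{\mathrm{fat}(\gamma),\mathfrak s(\gamma)\}\le(D/\gamma)^q$ for all $\gamma\in(0,1)$.

Three examples illustrate the definition.

- Linear classes in dimension $d$ have $\mathfrak s(\gamma)=O(d/\gamma)$, because the matrix $(f_i(z_j)-c_j)$ has rank at most $d+1$.
- Nondecreasing functions on the line are tame although their eluder dimension is infinite. In a star, the levels at consecutive points rise by at least $\gamma-\eta$.
- Indicators of single points of an infinite set have $\mathrm{fat}(\gamma)\le1$ and infinite star index.

The upper bounds use the star index only through the next lemma.

**Lemma 2.4 (Overlap).** Let $s=\mathfrak s(\gamma)<\infty$, and let $c$ be a function of state-action pairs. Let $(f,y)$ be random, with $f$ in a finite subset of $\mathcal F$ and $f(y)\ge c(y)+\gamma$. If $(f',y')$ is an independent copy, then
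$$\mathbb P\big[|f(y')-c(y')|>1/s\big]\ge s^{-2}.$$

### 2.3 Range of States and the Comparator Policy

Fix $\varepsilon\in(0,1)$. In the upper bounds we use
$$\gamma=\frac{\varepsilon}{16H},\qquad\alpha=\frac{\gamma}{8H},\qquad s=\mathfrak s(\gamma/4)\ge\frac{32}{\gamma}.$$
The *range* of a state is $\mathrm{Rg}(x)=\max_aQ^\star(x,a)-\min_aQ^\star(x,a)$. Define the relevant and the improvable states by
$$\mathcal R=\{x:\mathrm{Rg}(x)\ge\gamma\},\qquad \mathcal I(\pi)=\{x:\max_aQ^\pi(x,a)\ge V^\pi(x)+\alpha\}.$$

For $\ell\ge2$, a law on $\mathcal X_\ell$ is a *one-step law* if it is the law of the next state from some distribution on $\mathcal X_{\ell-1}\times[A]$. For $\ell=1$, the only one-step law is $\rho_{\rm init}$. With independent uniform signs $\sigma_n$, let
$$\mathfrak R_N=\sup_{z_1,\dots,z_N}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{n=1}^N\sigma_nf(z_n).$$

**Lemma 2.5 (Realizability forces coverage).** In a $\zeta$-realizable MDP, let $\nu_1,\dots,\nu_N$ be one-step laws on $\mathcal X_\ell$, and let $S_1,\dots,S_N\subseteq\mathcal X_\ell$ be disjoint. Then
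$$\frac1N\sum_{n=1}^N\nu_n(\mathrm{Rg}\cdot\mathbf 1_{S_n})\le\frac1N+2\mathfrak R_N+2\zeta .$$

**Lemma 2.6 (Comparator).** Suppose $J(\pi)<J^\star-\varepsilon/2$. There are a set $\mathrm{Act}\subseteq\{x:\mathrm{Rg}(x)\ge3\gamma\}$ of *active* states and a policy $\pi^+$, equal to $\pi$ outside $\mathrm{Act}$, such that $\Delta=Q^{\pi^+}-Q^\pi$ and $W=V^{\pi^+}-V^\pi$ satisfy:

1. $0\le\Delta(x,a)\le\mathbb P^\pi[\text{an active state is visited after }(x,a)]$;
2. $W\ge\gamma$ on $\mathrm{Act}$;
3. $d^\pi_\ell(\mathrm{Act})\ge4\gamma$ for some $\ell$.

## 3 Main Results

Throughout, $K=DAH/\varepsilon$, and $C_q$ denotes a constant that depends only on $q$.

**Theorem 3.1 (Characterization).** Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ be any class.

(a) If $\mathcal F$ is $(D,q)$-tame, then $n_{\rm reset}(\varepsilon,H,A)\le K^{C_q}$. Algorithm 1 with ResetSearch attains this bound, using $K^{C_q}$ operations, function evaluations and least-squares oracle calls.

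(b) Conversely, let $D\ge2$ and $q\ge1$. If $n_{\rm gen}(\varepsilon,H,2)\le(DH/\varepsilon)^q$ for all $\varepsilon$ and $H$, then $\mathcal F$ is $(D,C_q)$-tame.

Thus the same classes are polynomially learnable with resets as with a generative model. For all of them, RL with resets is computationally no harder than regression.

**Theorem 3.2 (Online upper bound).** If $\mathcal F$ is $(D,q)$-tame, then
$$n_{\rm on}(\varepsilon,H,A)\le K^{C_q}\exp\big(C_q\sqrt{H\log A\,\log K}\big).$$

**Theorem 3.3 (Online lower bound).** Let $\max\{A,H\}\le M\le A^{H/64}$. There is a $(4M,3)$-tame class with
$$n_{\rm on}(1/2,H,A)\ge\tfrac19\exp\big(\tfrac14\sqrt{H\log A\,\log M}\big)-1 .$$
The bound holds even if every randomized Markov policy is exactly realizable.

For this class, Theorems 3.2 and 3.3 together give $\log n_{\rm on}=\Theta(\sqrt{H\log A\log M})$. Take $A=2$ and $M=H$ with $H$ large. Then resets solve every MDP realizable by the class in $\mathrm{poly}(H/\varepsilon)$ episodes, while online learning needs $\exp(\Omega(\sqrt{H\log H}))$ episodes.

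## 4 Algorithm, Intuition, and Challenges

### 4.1 High-Level Description

The algorithm alternates between fitting a policy and searching for states at which that policy can be improved.

A *search routine* takes a policy $\pi$ and returns one samplable one-step law for each layer. It has *yield* $p$ if, whenever $J(\pi)<J^\star-\varepsilon/2$, with probability at least $1/2$ one of these laws gives mass at least $p$ to $\mathcal I(\pi)\cap\mathcal R$.

To *fit $Q^\pi$ under $\mu$ to accuracy $\theta$*, we draw state-action pairs from $\mu$, roll out $\pi$, and regress the returns on $\mathcal F$. We use enough samples that the error in $L^1(\mu)$ is at most $\theta$ (Lemma E.1).

**Algorithm 1 (Search-PSDP).** The input is a search routine with yield $p$. Choose $N$ with $1/N+2\mathfrak R_N\le\gamma p/8$. Set $T=4HN$ and $\theta_0=\alpha p/(4AT)$. Let $\pi_1$ be arbitrary. For $t=1,\dots,T$:

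1. If $t>1$, build $\pi_t$ backward over $\ell=H,\dots,1$. Fit $Q^{\pi_t}$ at layer $\ell$ to accuracy $\theta_0$, drawing the state from the average of $\nu^1_\ell,\dots,\nu^{t-1}_\ell$ and the action uniformly. Let $\pi_t$ be greedy for the fit at layer $\ell$.
2. Run the search routine on $\pi_t$ to obtain $\nu_1^t,\dots,\nu_H^t$.
3. Estimate $J(\pi_t)$ to within $\varepsilon/4$.

Return the policy with the largest estimate.

### 4.2 ResetSearch

Let $p=1/(32BH^2s^4)$ and $m=\lceil\log(4H)/p\rceil$, where $B$ is the least positive integer for which $2^{B-1}\ge Am$. Then $B=O(\log(sAH))$. For $\ell=1,\dots,H$:

1. Let $\nu_\ell$ be the uniform mixture of $d_\ell^\pi$ and, for each $h<\ell$, the law at layer $\ell$ obtained by drawing a pair from $\lambda_h$ and then following $\pi$.
2. Draw $m$ states from $\nu_\ell$, and let $Y_1$ contain all their state-action pairs. By repeated rollouts, find $c:Y_1\to[0,1]$ with $|c-Q^\pi|\le p$.
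3. For $j=1,2,\dots$ while $Y_j\neq\emptyset$, let $u_j$ be uniform on $Y_j$. Put $y\in Y_j$ into $Y_{j+1}$ if
$$\min_{f\in\mathcal F}\ \|f-c\|^2_{u_j}+(f(y)-\tau)^2<\tfrac12s^{-4}\tag{1}$$
for some multiple $\tau\in[0,1]$ of $s^{-2}$ with $\tau\ge c(y)+\gamma/2$.
4. Let $\lambda_\ell$ be the average of the laws $u_j$.

Return $\nu_1,\dots,\nu_H$. Each minimization in (1) is one oracle call, with the example $(\phi(y),\tau)$ repeated $|Y_j|$ times.

**Lemma 4.1.** If $\zeta\le p$, then ResetSearch has yield $p$. It uses $\mathrm{poly}(s,A,H)$ episodes, oracle calls and operations.

### 4.3 OnlineSearch

Fix a block length $k\in[H]$, and set
$$b=\frac{\gamma}{16H^2s^3},\qquad p_\ell=b^{\lceil\ell/k\rceil},\qquad p=\frac{\gamma\,p_H}{8H^2A^k},\qquad\theta=bp .$$
For $\ell=1,\dots,H$, with $h=\min\{\ell+k-1,H\}$:

1. Let $\nu_\ell$ be the uniform mixture of $d_\ell^\pi$ and, for each $\ell'\le\ell-k$, the law at layer $\ell$ obtained by drawing a pair from $\lambda_{\ell'}$ and then following $\pi$.
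2. For $\ell\le i\le h$, let $\mu_{\ell,i}$ be the law of $(x_i,a_i)$ when $x_\ell\sim\nu_\ell$ and all actions are uniform. Find a finite $\theta$-net $\mathcal F_i\subseteq\mathcal F$ in $L^1(\mu_{\ell,i})$. Let $c$ be a fit of $Q^\pi$ under $\mu_{\ell,h}$ to accuracy $\theta$.
3. Let $\Pi$ consist of the following policies on layers $\ell,\dots,h$, indexed by choices of $f_i,g_i\in\mathcal F_i$. At $x\in\mathcal X_i$, act greedily for $f_i$ if $\max_ag_i(x,a)-\min_ag_i(x,a)\ge2\gamma$, and otherwise play $\pi(x)$. For $\tilde\pi\in\Pi$, let $\chi^{\tilde\pi}$ be the law of $(x_h,a_h)$ when $\tilde\pi$ is run from $\nu_\ell$.
4. By importance sampling, estimate $\chi^{\tilde\pi}(f\ge c+\gamma/4)$ and $\chi^{\tilde\pi}(|f-c|)$ to within $\theta$, for all $\tilde\pi\in\Pi$ and $f\in\mathcal F_h$. Let $\mathcal G$ contain those $f$ whose first estimate is at least $3\gamma p_\ell/16$ for some $\tilde\pi$.
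5. Let $\lambda_\ell$ be a mixture of the laws $\chi^{\tilde\pi}$ that maximizes the estimated value of $\min_{f\in\mathcal G}\lambda_\ell(|f-c|)$. If $\mathcal G$ is empty, take any mixture.

For each layer $i$, return the average of the state marginals of those $\mu_{\ell,i}$ that were defined. Every law above is generated from $\rho_{\rm init}$ by a mixture of policies, so no resets are needed.

**Lemma 4.2.** If $\mathcal F$ is $(D,q)$-tame and $\zeta\le\theta/2$, then OnlineSearch has yield $p$ and uses $(D/p)^{C_q}$ episodes.

### 4.4 Challenge: Exploring without an Elliptical Potential

**First key idea: restoring the signal.** Suppose some pair in a pool has $Q^\star-Q^\pi$ of order $\gamma$. Lemma 2.4 lets us prune the pool, but it only retains a discrepancy of order $1/s$. Repeating this over $H$ layers would destroy the signal.

We therefore track $\Delta=Q^{\pi^+}-Q^\pi$. By Lemma 2.6, a small discrepancy in $\Delta$ certifies a small *probability* of reaching a state where the discrepancy is again $\gamma$. Resets amplify this probability by repetition. Online, the loss in probability is permanent. We incur it only once every $k$ layers, and pay $A^k$ to explore inside each block. Balancing $A^k$ against $b^{-H/k}$ gives the exponent $\sqrt H$.

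**Second key idea: measuring progress on relevant states.** A tame class can have infinite eluder dimension, so new uncertain states may keep appearing. Lemma 2.5 shows that this cannot happen on $\mathcal R$. Since $\pi^+$ deviates from $\pi$ only on $\mathcal R$, the search ends at improvable states that are also relevant. This bounds the number of iterations, although the learner never identifies $\mathcal R$.

## 5 Proof of the Upper Bounds (Theorems 3.1(a) and 3.2)

Suppose $\zeta\le\theta_0/2$, which implies $\zeta\le\gamma p/8$, and suppose the search routine has yield $p$. Choose sample sizes so that all fits and estimates in steps 1 and 3 of Algorithm 1 are accurate with probability at least $0.9$.

If $x\in\mathcal I(\pi_t)$, then the fit at $x$ errs by at least $\alpha/2$ for some action. Markov's inequality therefore gives, for every $t$ and $\ell$,
$$\sum_{t'<t}\nu^{t'}_\ell(\mathcal I(\pi_t))\le T\cdot\frac{2A\theta_0}{\alpha}=\frac p2.\tag{2}$$

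Call iteration $t$ *successful* if $J(\pi_t)\ge J^\star-\varepsilon/2$, or if $\nu^t_\ell(\mathcal I(\pi_t)\cap\mathcal R)\ge p$ for some $\ell$. Given the past, each iteration is successful with probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4=HN$ iterations are successful, except with probability $e^{-T/8}<0.1$.

Assume both events hold and no $\pi_t$ is $\varepsilon/2$-optimal. Then there are a layer $\ell$ and iterations $t_1<\dots<t_N$ such that $\nu_n:=\nu_\ell^{t_n}$ and $G_n:=\mathcal I(\pi_{t_n})\cap\mathcal R\cap\mathcal X_\ell$ satisfy $\nu_n(G_n)\ge p$. The sets $S_n=G_n\setminus\bigcup_{n'>n}G_{n'}$ are disjoint. By (2),
$$\sum_n\nu_n(S_n)\ge Np-\sum_{n'}\sum_{n<n'}\nu_n(G_{n'})\ge\frac{Np}2 .$$
Since $\mathrm{Rg}\ge\gamma$ on each $S_n$, Lemma 2.5 gives $\gamma p/2\le1/N+2\mathfrak R_N+2\zeta\le3\gamma p/8$, a contradiction. So some $\pi_t$ is $\varepsilon/2$-optimal, and the returned policy is $\varepsilon$-optimal.

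By Lemma E.1, we can take $N$, $1/\theta_0$ and all sample sizes to be at most $(K/p)^{C_q}$. The requirements on $\zeta$, including those of Lemmas 4.1 and 4.2, hold once $\zeta\le(K/p)^{-C_q}$.

For ResetSearch, $1/p\le K^{C_q}$, which proves Theorem 3.1(a). For OnlineSearch,
$$\log(1/p)\le k\log A+C_q(H/k)\log K .$$
Taking $k=\min\{H,\lceil\sqrt{H\log K/\log A}\,\rceil\}$ proves Theorem 3.2. ∎

## 6 Conclusion, Limitations, and Future Work

Under $Q^\pi$-realizability, two combinatorial parameters decide which classes are polynomially learnable with a simulator. For a constant number of actions, removing the simulator costs a factor $\exp(\widetilde\Theta(\sqrt H))$ in the worst case.

Our online bounds are tight over tame classes, but they do not determine the online complexity of each individual class. OnlineSearch also enumerates nets of $\mathcal F$, so it is not oracle-efficient. The necessity of a small star index uses the $1/n$ misspecification in our definition of sample complexity. Finally, we have not optimized the polynomial exponents.

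## References

- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. ICML, 2018.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021a.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021b.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
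- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Inventiones Mathematicae, 2003.
- Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv, 2024.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
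- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. ALT, 2022.
- When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

## Appendix A: Proofs of the Structural Results

**Proof of Lemma 2.4.** Draw $s$ independent copies $(f_i,y_i)$. If the claim fails, a union bound over ordered pairs shows that, with positive probability, $|f_i(y_j)-c(y_j)|\le1/s$ for all $i\ne j$. The triples $(\phi(y_i),c(y_i),f_i)$ then form a $(\gamma,1/s)$-star of size $s$, which is impossible. ∎

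**Proof of Lemma 2.5.** If $\ell=1$, all the laws coincide and the left side is at most $1/N$. Otherwise, let $\nu_n$ be the next-state law of a distribution $\lambda_n$.

For $\sigma\in\{\pm1\}^N$, let $\pi_\sigma$ play an action minimizing $Q^\star$ on $\bigcup_{n:\sigma_n=-1}S_n$, and play optimally elsewhere. On $\mathcal X_\ell$,
$$V^{\pi_\sigma}=V^\star-\sum_n\frac{1-\sigma_n}2\,\mathrm{Rg}\cdot\mathbf 1_{S_n}.$$
Hence $\mathbb E_\sigma[\sigma_n\lambda_n(Q^{\pi_\sigma})]=\frac12\nu_n(\mathrm{Rg}\cdot\mathbf 1_{S_n})$. By realizability and then Jensen's inequality,
$$\frac1{2N}\sum_n\nu_n(\mathrm{Rg}\cdot\mathbf 1_{S_n})\le\zeta+\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_n\sigma_n\lambda_n(f)\le\zeta+\mathfrak R_N.\qquad∎$$

**Proof of Lemma 2.6.** Define $\pi^+$ backward over the layers. Call $x$ active if
$$\mathrm{Rg}(x)\ge3\gamma\quad\text{and}\quad\max_aQ^{\pi^+}(x,a)\ge Q^{\pi^+}(x,\pi(x))+\gamma .$$
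Let $\pi^+$ be greedy for $Q^{\pi^+}$ at active states and equal to $\pi$ elsewhere.

By construction, $W(x)\ge\Delta(x,\pi(x))+\gamma\mathbf 1_{\rm Act}(x)$. Also, $\Delta(x,a)$ is the mean of $W$ at the next state, and $\Delta=0$ at layer $H$. Backward induction gives $\Delta\ge0$ and item 2. The two policies can be coupled until the first active state, and returns lie in $[0,1]$. This gives the upper bound in item 1.

Let $\pi'$ be optimal where $\mathrm{Rg}\ge3\gamma$ and equal to $\pi$ elsewhere. At every state,
$$V^\star(x)-Q^\star(x,\pi'(x))\le3\gamma,\qquad Q^{\pi^+}(x,\pi'(x))-V^{\pi^+}(x)\le\gamma .$$
Summing both inequalities along trajectories of $\pi'$ gives $J^\star-J(\pi')\le3H\gamma$ and $J(\pi')-J(\pi^+)\le H\gamma$. So $J(\pi^+)-J(\pi)\ge\varepsilon/2-4H\gamma=4H\gamma$. By the same coupling, $\sum_\ell d_\ell^\pi(\mathrm{Act})\ge4H\gamma$, which gives item 3. ∎

## Appendix B: Guarantees of the Search Routines

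In both proofs of yield, $J(\pi)<J^\star-\varepsilon/2$, and $\pi^+,\mathrm{Act},\Delta,W$ are as in Lemma 2.6. They depend only on $\pi$ and the MDP. We write $\mathcal I=\mathcal I(\pi)$.

### B.1 Proof of Lemma 4.1

*Step 3 halves the pool.* Suppose $Y_{j+1}\ne\emptyset$. Each $y\in Y_{j+1}$ has a minimizer $f_y$ in (1) with
$$f_y(y)\ge c(y)+\gamma/2-s^{-2}\ge c(y)+\gamma/4,\qquad\|f_y-c\|^2_{u_j}<\tfrac12s^{-4}.$$
Lemma 2.4, with $y$ uniform on $Y_{j+1}$, shows that some $y$ has $\|f_y-c\|^2_{u_{j+1}}\ge s^{-4}$. Since $|Y_j|\,\|g\|^2_{u_j}\ge|Y_{j+1}|\,\|g\|^2_{u_{j+1}}$ for every $g$, we get $|Y_{j+1}|<|Y_j|/2$. So at most $B$ of the sets $Y_j$ are nonempty. The stated cost follows, using Hoeffding's inequality for the rollouts.

*Large discrepancies remain visible.* Suppose $f\in\mathcal F$ has $f(y)\ge c(y)+3\gamma/4$ for some $y\in Y_1$. Take $j$ with $y\in Y_j\setminus Y_{j+1}$, and take a grid point $\tau$ within $s^{-2}/2$ of $f(y)$. Then $\tau\ge c(y)+\gamma/2$ and (1) fails, so $\|f-c\|_{u_j}^2\ge s^{-4}/4$. Therefore
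$$\|f-c\|^2_{\lambda_\ell}\ge v:=\frac1{4Bs^4}=8H^2p.\tag{3}$$

*Yield.* Use enough rollouts that all estimates $c$ are accurate with probability at least $3/4$. If $\nu_\ell(\mathrm{Act}\setminus\mathcal I)\ge p$, the pool at layer $\ell$ misses this set with conditional probability at most $e^{-mp}\le1/(4H)$. So, with probability at least $1/2$, all estimates are accurate and no such miss occurs. Work on this event.

By Lemma 2.6(3), some layer has $\nu_\ell(\mathrm{Act})\ge4\gamma/H\ge2p$. Take the last layer $\ell$ with $\nu_\ell(\mathrm{Act})\ge2p$. Since $\mathrm{Act}\subseteq\mathcal R$, it suffices to show that $\nu_\ell(\mathrm{Act}\cap\mathcal I)\ge p$.

If this fails, the pool contains some $x\in\mathrm{Act}\setminus\mathcal I$. The pair $y=(x,\pi^+(x))$ has $\Delta(y)\ge W(x)-\alpha\ge7\gamma/8$. Let $f\in\mathcal F$ approximate $Q^{\pi^+}$ at layer $\ell$. Then $|f-c-\Delta|\le2p$ on $Y_1$. As $2p\le\gamma/8$, inequality (3) applies to $f$. As $2p\le\sqrt v/2$ and $0\le\Delta\le1$,
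$$\lambda_\ell(\Delta)\ge\|\Delta\|_{\lambda_\ell}^2\ge v/4=2H^2p .$$
By Lemma 2.6(1), following $\pi$ from $\lambda_\ell$ reaches $\mathrm{Act}$ at some layer $\ell'>\ell$ with probability at least $2Hp$. This law has weight at least $1/H$ in $\nu_{\ell'}$. Hence $\nu_{\ell'}(\mathrm{Act})\ge2p$, contradicting the choice of $\ell$. ∎

### B.2 Proof of Lemma 4.2

Importance weights are at most $A^k\le1/p$, and $1/\theta\le p^{-2}$. Also, $\log|\Pi|\le2\sum_i\log|\mathcal F_i|$. Use fresh episodes for each step. By Lemma E.1, Hoeffding's inequality and a union bound, $(D/p)^{C_q}$ episodes make all nets, fits and estimates accurate with probability at least $1/2$. Work on this event.

By Lemma 2.6(3), some layer has $\nu_\ell(\mathrm{Act})\ge4\gamma/H\ge p_\ell$. Take the last $\ell$ with $P:=\nu_\ell(\mathrm{Act})\ge p_\ell$, and consider its block $\ell,\dots,h$. Put $\xi=\gamma p_\ell/(16s^3)$. Since $A^k\theta=b\gamma p_H/(8H^2)$,
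$$5A^k\theta\le\xi\le\frac{\gamma p_\ell}{16},\qquad\frac{8HA^k\theta}{\alpha}=8bp_H\le\frac{\gamma p_\ell}{16}.\tag{4}$$

*A policy that carries the discrepancy through the block.* Choose $g_i,f_i\in\mathcal F_i$ within $2\theta$ of $Q^\star$ and $Q^{\pi^+}$, respectively, in $L^1(\mu_{\ell,i})$. Let $\tilde\pi\in\Pi$ be the corresponding policy. Below, $\mathbb P$ and $\mathbb E$ refer to running $\tilde\pi$ from $\nu_\ell$.

Call $x\in\mathcal X_i$ *bad* if
$$\max_a|g_i-Q^\star|(x,a)+\max_a|f_i-Q^{\pi^+}|(x,a)>\alpha/2 .$$
Under any policy run from $\nu_\ell$, the law of $(x_i,a_i)$ is at most $A^k\mu_{\ell,i}$. So the left side above has mean at most $4A^k\theta$. Markov's inequality and (4) give $\sum_i\mathbb P[x_i\text{ bad}]\le\gamma p_\ell/16$.

At a state $x$ that is not bad, there are two cases.

- If $\tilde\pi$ acts greedily, then $\mathrm{Rg}(x)\ge2\gamma-\alpha$, so $x\in\mathcal R$. Moreover, $Q^{\pi^+}(x,\tilde\pi(x))\ge V^{\pi^+}(x)-\alpha$. Unless $x\in\mathcal I$, we also have $Q^\pi(x,\tilde\pi(x))\le V^\pi(x)+\alpha$.
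- Otherwise $\mathrm{Rg}(x)<3\gamma$. Then $\tilde\pi(x)=\pi(x)=\pi^+(x)$, and $\Delta(x,\tilde\pi(x))=W(x)$.

Since $\Delta\ge0$ and $W\le1$, every state in the block satisfies
$$\Delta(x,\tilde\pi(x))\ge W(x)-2\alpha-\mathbf 1\{x\text{ is bad or }x\in\mathcal I\cap\mathcal R\}.$$
Multiply by $\mathbf 1_{\rm Act}(x_\ell)$, take expectations, and iterate over the block, using that $\Delta(x_i,a_i)$ is the conditional mean of $W(x_{i+1})$. With Lemma 2.6(2) and $2\alpha H=\gamma/4$, this gives
$$\mathbb E\big[\mathbf 1_{\rm Act}(x_\ell)\Delta(x_h,a_h)\big]\ge\frac{3\gamma P}4-\frac{\gamma p_\ell}{16}-\sum_{i=\ell}^h\mathbb P[x_i\in\mathcal I\cap\mathcal R].\tag{5}$$

*If the sum in (5) is at least $\gamma p_\ell/8$,* then some $\mu_{\ell,i}$ gives mass at least $\gamma p_\ell/(8HA^k)$ to states in $\mathcal I\cap\mathcal R$. Its weight in the returned law is at least $1/H$. That law therefore gives $\mathcal I\cap\mathcal R$ mass at least $p$, as required.

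*Otherwise we reach a contradiction.* The left side of (5) is then at least $9\gamma P/16$. Since $\Delta=0$ at layer $H$, we have $h=\ell+k-1<H$.

Under every mixture of the laws $\chi^{\pi'}$ with $\pi'\in\Pi$, the mean of $|f_h-c-\Delta|$ is at most $3A^k\theta$. By (4), $\mathbb E[\mathbf 1_{\rm Act}(x_\ell)(f_h-c)(x_h,a_h)]\ge\gamma P/2$. Since $f_h-c\le1$, it follows that
$$\chi^{\tilde\pi}(f_h\ge c+\gamma/4)\ge\gamma P/4\ge\gamma p_\ell/4 .$$
Hence $f_h\in\mathcal G$.

Every $f\in\mathcal G$ has a policy $\pi_f\in\Pi$ with $\chi^{\pi_f}(f\ge c+\gamma/4)\ge\gamma p_\ell/8$. Draw $f$ from any distribution on $\mathcal G$, and draw $y$ from $\chi^{\pi_f}$ conditioned on this event. For an independent copy $f'$ of $f$, Lemma 2.4 gives
$$\mathbb E_{f,f'}\,\chi^{\pi_{f'}}(|f-c|)\ge\frac{\gamma p_\ell}{8}\cdot s^{-3}=2\xi .$$
By the minimax theorem, a single mixture achieves at least $2\xi$ for all $f\in\mathcal G$. Thus $\lambda_\ell(|f_h-c|)\ge2\xi-2\theta$, and so $\lambda_\ell(\Delta)\ge2\xi-5A^k\theta\ge\xi$.

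By Lemma 2.6(1), some layer $\ell'\ge\ell+k$ then has $\nu_{\ell'}(\mathrm{Act})\ge\xi/H^2=bp_\ell\ge p_{\ell'}$. This contradicts the choice of $\ell$. ∎

## Appendix C: Proof of Theorem 3.1(b)

**Lemma C.1.** Let $n=n_{\rm gen}(\varepsilon,H,2)$. If $2^H\ge8n$, then $\mathfrak s(3\varepsilon)\le S:=\max\{33n^3,\lceil3/\varepsilon\rceil\}$.

*Proof.* Suppose there is a $(3\varepsilon,1/S)$-star of size $S$, indexed from $0$. Divide $[0,1]^2$ into $4n^2$ squares of side $1/(2n)$. One square contains $(f_0(z_i),f_i(z_i))$ for at least $8n$ indices $i\ge1$. Keep these indices, and let $(u,v)$ be one of their points. Then $v-u\ge3\varepsilon-1/S>2\varepsilon$.

Choose $k\le H$ with $4n\le2^k<8n$. Let the last $k$ layers form a deterministic binary tree. In each of these layers, label the state-action pairs by points $z_i$ with distinct kept indices. Each earlier layer has one state, whose two actions carry the same kept label. The only reward is paid at layer $H$. It equals $v$ at one uniformly chosen pair and $u$ at all others.

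For any policy and layer, $Q^\pi$ equals $u$, except possibly at a single label $z_i$, where it equals $v$. So $f_0$ or $f_i$ approximates it to within $2/S+1/(2n)\le1/n$.

An $\varepsilon$-optimal policy must reach the special pair with probability greater than $1/2$. Fix the learner's random choices, and consider its run when all observed rewards equal $u$. It visits at most $n$ final pairs, and its output reaches at most one pair with probability greater than $1/2$. It fails unless the special pair is among these. Its success probability is therefore at most $(n+1)/2^k\le1/2$, a contradiction. ∎

**Lemma C.2.** If $n=n_{\rm gen}(\varepsilon,1,2)$, then $\mathrm{fat}(16\varepsilon)\le6n+5+1/(8\varepsilon)$.

*Proof.* Take $d$ points shattered at scale $\gamma=16\varepsilon$. Sort them by level and pair consecutive points. Let $m\ge\lfloor d/2\rfloor-1/\gamma$ be the number of pairs $(z_j,z_j')$ whose levels differ by at most $\gamma$. For each $\sigma\in\{\pm1\}^m$, some $f_\sigma\in\mathcal F$ has $\sigma_j(f_\sigma(z_j)-f_\sigma(z_j'))\ge\gamma$ for all these pairs.

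Consider the one-layer MDP with a uniform state $j\in[m]$, action features $z_j$ and $z'_j$, and Bernoulli rewards with mean $f_\sigma$. The majority actions of an $\varepsilon$-optimal policy recover $\sigma$ up to $m/8$ errors.

Fix the learner's random choices and the draws of initial states. There are then at most $2^n$ possible outputs. By Hoeffding's inequality, each is within $m/8$ errors of at most a fraction $e^{-m/4}$ of the sign vectors. Hence $2^ne^{-m/4}\ge2/3$, so $m\le3n+2$. The bound on $d$ follows. ∎

To prove Theorem 3.1(b), apply Lemma C.2 directly. Then apply Lemma C.1 with $H=C\lceil D/\varepsilon\rceil$, where $C$ depends only on $q$ and is large enough that $2^H\ge8H^{2q}\ge8(DH/\varepsilon)^q$. Both bounds are at most $(D/\varepsilon)^{C_q}$. Constant factors are absorbed because $D\ge2$. ∎

## Appendix D: Proof of Theorem 3.3

Let $r=\sqrt{H\log M/\log A}\in[1,H/8]$, and set $k=\lceil r\rceil$ and $m=\lfloor H/k\rfloor\ge4$. Then $m-1\ge H/(2r)-2\ge H/(4r)$, so
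$$\min\{A^k,M^{m-1}\}\ge\exp\big(\tfrac14\sqrt{H\log A\log M}\big).\tag{6}$$

### D.1 The class

Let $\mathcal Z$ consist of a symbol $\bot$ and all strings over $[A]$ of length at most $k$. Write $\mathrm{lcp}(u,\omega)$ for the length of the longest common prefix of $u$ and $\omega$. Put $\Lambda=6H^2M$.

A member of $\mathcal F$ is specified by a string $\omega\in[A]^k$, numbers $0\le L(0)\le\dots\le L(k)\le1$ with
$$L(\ell)-L(\ell-1)\ge L(k)/\Lambda\qquad(1\le\ell\le k),\tag{7}$$
and numbers $w_i\in[L(i),L(k)]$ for $0\le i\le k$. It vanishes at $\bot$, and on strings it equals
$$f(u)=\begin{cases}w_{|u|}&\text{if $u$ is a prefix of $\omega$,}\\ L(\mathrm{lcp}(u,\omega))&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma D.1.** The class $\mathcal F$ is $(4M,3)$-tame.

*Proof.* Two functions with the same $\omega$, whose $2k+2$ real parameters lie in the same intervals of width $\gamma$, differ by at most $\gamma$ everywhere. So $2^{\mathrm{fat}(\gamma)}\le A^k(2/\gamma)^{2k+2}$, which gives $\mathrm{fat}(\gamma)\le(4M/\gamma)^3$.

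Now take a $(\gamma,\eta)$-star indexed by $0,\dots,N$, with $\eta\le\gamma/(8\Lambda)$. Let $\omega_i$ be the string of $f_i$. For $i\ge1$, we have $f_i(z_i)\ge f_0(z_i)+\gamma-\eta\ge7\gamma/8$. In particular $z_i\ne\bot$, and the parameter $L(k)$ of $f_i$ is at least $7\gamma/8$. By (7), on strings of any fixed length, $f_i$ is a function of $\mathrm{lcp}(\cdot,\omega_i)$ that rises by more than $4\eta$ at each step.

Group the indices $i\ge1$ by $(|z_i|,\mathrm{lcp}(z_i,\omega_0))$. There are at most $(k+1)^2$ groups, and $f_0(z_i)$ is constant on each. Fix a group with at least two members, and an index $i$ in it. For the other indices $j$ in the group, the values $f_i(z_j)$ lie within $4\eta$ of one another and below $f_i(z_i)$. So $\mathrm{lcp}(z_j,\omega_i)$ takes a single value $\ell_i<\mathrm{lcp}(z_i,\omega_i)$.

It follows that $\mathrm{lcp}(z_i,z_j)=\ell_i$ for all $j\ne i$ in the group. By symmetry, the numbers $\ell_i$ are all equal. The strings in the group thus share a prefix and have pairwise different next letters, so the group has at most $A$ members.

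Hence $N\le A(k+1)^2\le M^3$, and $\mathfrak s(\gamma)\le\lceil48M^3/\gamma\rceil\le(4M/\gamma)^3$. ∎

### D.2 The MDPs

Fix a password $\omega\in[A]^k$. The MDP $\mathcal M_\omega$ has $H-mk$ idle layers followed by $m$ stages of $k$ steps each. The state records the layer and a string $u$, which is initially empty.

At step $t$ of a stage, the action is appended to $u$ if $|u|=t-1$, and it is ignored if $|u|\ge t$. The feature of a state-action pair is the resulting string. Each stage therefore ends with a string $z$ of length $k$.

At the end of each stage except the last, one of two things happens.

- With probability $1/M$, the next stage starts from the first $i$ letters of $z$. The length $i$ is drawn with probabilities $\beta_k=1-1/m$ and $\beta_0=\dots=\beta_{k-1}=1/(mk)$.
- With probability $1-1/M$, the next stage starts from the empty string if $z=\omega$. If $z\neq\omega$, the episode instead spends its remaining layers in dead states, with feature $\bot$ and no reward.

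The only reward is $(1+\mathrm{lcp}(z,\omega))/(k+1)$, paid at the end of stage $m$. Always spelling $\omega$ earns $1$, so $J^\star=1$.

**Lemma D.2.** In $\mathcal M_\omega$, the value function of every randomized Markov policy is exactly realizable by $\mathcal F$.

*Proof.* Fix a policy. We show by backward induction on the stage that the value of completing it with $z$ equals $L(\mathrm{lcp}(z,\omega))$, where
$$L(\ell)-L(\ell-1)\ge\kappa L(\ell)\quad(1\le\ell\le k),\qquad L(k)\le\Gamma L(0).\tag{9}$$
In stage $m$, this holds with $\kappa=1/(k+1)$ and $\Gamma=k+1$.

Suppose (9) holds in some stage. If $u$ is not a prefix of $\omega$, all its completions have the value $L(\mathrm{lcp}(u,\omega))$. Let $w_i$ be the value of holding the length-$i$ prefix of $\omega$. Then $w_k=L(k)$, and $w_i$ is a convex combination of $w_{i+1}$ and $L(i)$. Since $L$ is nondecreasing, $L(i)\le w_i\le w_{i+1}\le L(k)$. So throughout this stage, $Q^\pi$ has the form (8).

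In the preceding stage, the completion values are
$$L'(\ell)=\frac{\Phi(\ell)}M+\Big(1-\frac1M\Big)w_0\mathbf 1\{\ell=k\},\qquad\Phi(\ell)=\sum_{i\le\ell}\beta_iw_i+\sum_{i>\ell}\beta_iL(\ell).$$
Fix $\ell\ge1$ and put $e=w_\ell-L(\ell)\ge0$, noting that $e=0$ when $\ell=k$. Then $\Phi(\ell)\le L(\ell)+e/m$, and
$$\Phi(\ell)-\Phi(\ell-1)=\beta_\ell e+\big(L(\ell)-L(\ell-1)\big)\sum_{i\ge\ell}\beta_i\ge\frac e{mk}+\Big(1-\frac1m\Big)\kappa L(\ell).$$
With $\kappa'=(1-1/m)\kappa\le1/k$, the right side is at least $\kappa'\Phi(\ell)$. Raising $L'(k)$ preserves this inequality. So $L'$ satisfies the first part of (9) with $\kappa'$.

Next, $\Phi(0)\ge\max\{L(0),w_0/(mk)\}$. Therefore
$$L'(k)\le\frac{L(k)}M+w_0\le(\Gamma+mkM)\,L'(0),$$
which is the second part of (9) with $\Gamma'=\Gamma+mkM$.

In every stage, then, $\kappa\ge(1-1/m)^{m-1}/(k+1)\ge1/(6k)$ and $\Gamma\le m^2kM$. The increments of $L$ are at least $\kappa L(k)/\Gamma\ge L(k)/\Lambda$, which is (7). The idle layers are realized by the function of the first stage. ∎

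### D.3 Online learning is hard

Let $\mathcal M_0$ be the MDP in which no string counts as the password and all rewards vanish. Run an online learner for $n$ episodes, and run its output policy $\hat\pi$ for one more. Let $E_\omega$ be the event that one of these $n+1$ episodes completes a stage with the string $\omega$ or enters stage $m$.

The interactions with $\mathcal M_\omega$ and $\mathcal M_0$ can be coupled to agree until $E_\omega$ occurs. So $E_\omega$ has the same probability in both.

In $\mathcal M_0$, an episode enters stage $m$ with probability $M^{-(m-1)}$. It completes at most $\sum_{j\ge0}M^{-j}\le2$ stages in expectation. In $\mathcal M_\omega$, no reward is earned outside $E_\omega$. For a uniformly random $\omega$, it follows that
$$\mathbb E\,J(\hat\pi)\le(n+1)\big(2A^{-k}+M^{-(m-1)}\big).$$
A learner that is $1/2$-optimal with probability $2/3$ has $\mathbb E\,J(\hat\pi)\ge1/3$. Hence $n+1\ge\frac19\min\{A^k,M^{m-1}\}$. Together with (6) and Lemmas D.1 and D.2, this proves Theorem 3.3. ∎

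## Appendix E: Helper Lemma

We use the following theorem of Mendelson and Vershynin (2003). There are absolute constants $c,C>0$ such that, for every probability measure $\mu$ and every $t\in(0,1)$, a class of functions bounded by $1$ has a $t$-net in $L^2(\mu)$ of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$. Adjusting the constants, the net can be taken inside the class.

**Lemma E.1.** Let $\mathcal F$ be $(D,q)$-tame, let $\theta,\delta\in(0,1/2]$, and let $n\ge(D/\theta)^{C_q}\log(1/\delta)$. Then $\mathfrak R_n\le\theta$. Moreover, for any law $\mu$ on the state-action pairs of one layer, $n$ independent samples give each of the following with probability at least $1-\delta$.

1. If $\zeta\le\theta/2$, least squares on returns of $\pi$ gives $\hat f$ with $\mu(|\hat f-Q^\pi|)\le\theta$.
2. One can construct a $\theta$-net of $\mathcal F$ in $L^1(\mu)$ whose size has logarithm at most $(D/\theta)^{C_q}$.

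*Proof.* Apply the cited theorem to an empirical measure and use Massart's lemma. For every $t\in(0,1)$,
$$\mathfrak R_n\le t+\sqrt{2C\,\mathrm{fat}(ct)\log(2/t)/n}.$$
Taking $t$ to be a small multiple of $\theta^2$ makes $\mathfrak R_n$ at most a small multiple of $\theta^2$.

By symmetrization, contraction and McDiarmid's inequality, all empirical square losses are then within $\theta^2/4$ of their means. The same holds for the empirical means of $|f-f'|$, uniformly over $f,f'\in\mathcal F$.

The first statement gives $\|\hat f-Q^\pi\|_\mu^2\le\zeta^2+\theta^2/2\le\theta^2$, which proves item 1. The second shows that an empirical $\theta/2$-net in $L^2$ is a $\theta$-net in $L^1(\mu)$. The cited theorem bounds its size, which proves item 2. ∎
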